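# The Impact of the Shape of the Estimation Bias on Primal-Dual Rate Control With Finite Marking Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under random exponential marking, a source that reads a fixed number of packets per iteration cannot estimate its route price without bias. We ask which estimators nevertheless make the stochastic primal-dual algorithm converge. We study the algorithm of Zhang, Zheng, and Chiang for joint congestion control and random access, with fairness exponent $\kappa\ge1$, diminishing step sizes, unbiased link gradients, and projection onto a compact box. Let $\phi(q)$ be the mean of a nonnegative monotone estimator at price $q$. We prove that the rates converge almost surely, on every network and for every $\kappa\ge 1$, if and only if $\phi(q)/q$ is nonincreasing. The usual logarithmic estimator fails this test for every window $N\ge3$, whereas a harmonic-sum estimator passes it for every window. For $\kappa=1$, an interior optimum, and a strongly connected contention graph, we then prove a dichotomy for the logarithmic estimator with large $N$. Outside an explicit class of resonant networks, the iterates converge to a point within $O(1/N)$ of the optimum. On resonant networks, they almost surely end up circling near the largest periodic orbit of the exact dynamics that fits in the box, although the bias is only $O(1/N)$. We also show that a recalibrated rule using one mark per iteration reaches an interior optimum exactly, and that every monotone estimator gives convergence in the linear formulation with fixed link capacities.**

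***Index Terms*—Biased feedback, network utility maximization, primal-dual algorithm, random access, random exponential marking, stochastic approximation.**

## I. Introduction

### A. Motivation

In distributed network utility maximization (NUM), each source adjusts its rate to the price of its route. Random exponential marking (REM) [2] conveys this price with one bit per packet: at price $q$, a packet arrives unmarked with probability $e^{-q}$. If $K$ out of $N$ packets arrive unmarked, the natural estimate of $q$ is $\log(N/K)$. This estimate is biased. So is every finite-valued function of $K$, because its mean is bounded in $q$.

Zhang, Zheng, and Chiang [1] analyzed the primal-dual (P-D) algorithm under such feedback, with joint congestion control and random access as their main application. For persistent bias, their guarantee is recurrence to a "contraction region" determined by the size of the bias. To obtain convergence, they let the window grow without bound. This leaves three questions about a fixed window.

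- Which estimators make the iterates converge?
- Does a long window at least keep the iterates near the optimum?
- Can a fixed window reach the exact optimum?

### B. Overview of Results

We work with diminishing step sizes, no feedback delay, and projection onto a compact box. The bias under study is that of the sources' price estimates.

We first give a convergence theorem for P-D algorithms whose components respond nonlinearly to their feedback (Theorem 3.1). It places no bound on the size of the bias. In the linear formulation with fixed capacities, it covers every monotone estimator.

For the cross-layer algorithm of [1], the shape of the bias is decisive. A nonnegative monotone estimator with mean $\phi$ gives convergence on all networks and for all $\kappa\ge1$ exactly when $\phi(q)/q$ is nonincreasing (Theorem 4.1). Thus $\sum_{j=K+1}^N1/j$ always works, while the nearly identical $\log(N/K)$ does not for any $N\ge3$. A recalibrated rule attains an interior optimum exactly, even with $N=1$ (Proposition 4.1).

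Finally, we determine what the logarithmic estimator does for $\kappa=1$ and large $N$, assuming an interior optimum and a strongly connected contention graph (Theorem 5.1). An explicit resonance condition separates the networks with limiting error $O(1/N)$ from those on which the error does not tend to zero as $N$ grows. Two users on a collision channel already form a resonant network.

### C. Related Work

*NUM with biased feedback.* The cross-layer model goes back to [3], [4], and price estimation from marks is studied in [2], [5]. The analyses of persistent errors in [1] and [6], and the general input-to-state stability result [7], locate the iterates in a region determined by a bound on the error. Liu *et al.* [8] show that sampling the constraints shifts the equilibria of augmented P-D dynamics, and they restore convergence with an auxiliary estimator on a faster time scale. We add no state or time scale, and we characterize the estimators for which the biased recursion itself converges. We know of no earlier such characterization.

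*Lyapunov methods.* The usual stability proofs for P-D congestion control, such as [9], use a separable distance to the optimum and a source drift that is affine in the price. We adapt instead the storage functions of Hofbauer and Sandholm [10] and the $\delta$-passivity argument of [11], [12]. A related Krasovskii function was used by Feijer and Paganini [13], who also treat cross-layer control with exact gradients. Projection makes such functions discontinuous, and invariance principles then require care [14]. Our proof avoids them.

*Oscillations.* It is known that exact P-D dynamics can oscillate without damping when strict concavity fails [13], [15]. Holding and Lestas [15] characterize the limiting solutions in general, and Step I of Appendix C works out their picture for the present model. Hsieh, Mertikopoulos, and Cevher [16] show that stochastic min-max algorithms can be attracted to cycles of objectives that are not convex-concave. Here the problem is convex and the estimator causes the oscillation. Our energy balance follows the classical Melnikov method [17], and we use the nonconvergence theorem of Raimond and Tarrès [18], which extends that of Pemantle.

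### D. Organization

Section II gives the model, and Section III the general convergence theorem. Section IV classifies the estimators. Section V treats long windows, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

### A. Rate Control With Random Access

Flow $s$ has rate $x_s$ and uses a nonempty set $\mathcal L(s)$ of links. Link $l$ carries a nonempty set $\mathcal S(l)$ of flows and has load $y_l=\sum_{s\in\mathcal S(l)}x_s$. The utilities satisfy $U_s'(x)=w_sx^{-\kappa}$, with $w_s>0$ and $\kappa\ge1$.

For a transmitting node $i$, let $\mathcal O(i)$ be its outgoing links, and let $\mathcal I(i)$ be the other links that fail when $i$ transmits. Link $l$ transmits with probability $p_l$, and $P_i=\sum_{l\in\mathcal O(i)}p_l\le1$. The NUM problem is

$$\max_{m_s\le x_s\le M_s,\ p}\ \sum_sU_s(x_s)\quad\text{subject to}\quad y_l\le c_l:=p_l\prod_{i:\,l\in\mathcal I(i)}(1-P_i)\quad\forall l.\tag{1}$$

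Put $a_s=\log x_s$, and attach a price $\lambda_l>0$ to the constraint $\log y_l\le\log c_l$. For $l\in\mathcal O(i)$, let $\mathcal C(l)=\mathcal O(i)\cup\mathcal I(i)$. The unique maximizer of $\sum_l\lambda_l\log c_l$ over $p$ is

$$p_l(\lambda)=\lambda_l\Big/\sum_{k\in\mathcal C(l)}\lambda_k.\tag{2}$$

Write $c_l(\lambda)$ for the resulting capacities and $Q(\lambda)$ for the maximum value. The function $Q$ is smooth and convex, and $\partial Q/\partial\lambda_l=\log c_l(\lambda)$. With $z=(a,\lambda)$, the Lagrangian becomes

$$L(z)=\sum_sU_s(e^{a_s})+H(z),\qquad H(z)=Q(\lambda)-\sum_l\lambda_l\log y_l.$$

Both $L$ and $H$ are concave in $a$ and convex in $\lambda$. The *feedback vector* $u=(\nabla_aH,-\nabla_\lambda H)$ has components

$$u_s=-x_sq_s,\qquad u_l=\log\frac{y_l}{c_l(\lambda)},\qquad\text{where }\ q_s=\sum_{l\in\mathcal L(s)}\frac{\lambda_l}{y_l}.\tag{3}$$

### B. The P-D Algorithm With a Finite Window

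An *estimator* with window $N$ is a nonincreasing, nonconstant function $g:\{0,\dots,N\}\to[0,\infty)$. Its mean is $\phi(q)=E[g(K)]$, where $K\sim\mathrm{Bin}(N,e^{-q})$. Differentiating the binomial probabilities gives

$$\phi'(q)=E[h(K)],\qquad h(k)=k\,[g(k-1)-g(k)],\quad h(0)=0.\tag{4}$$

Hence, on $(0,\infty)$, the function $\phi$ is analytic, bounded, and positive, with $\phi'>0$.

The algorithm of [1, Sec. IV], with a general estimator $g_s$ at source $s$, is

$$a_s(n+1)=\big[a_s(n)+\epsilon_nx_s(n)\{U_s'(x_s(n))-g_s(K_s(n))\}\big],\tag{5}$$

$$\lambda_l(n+1)=\big[\lambda_l(n)+\epsilon_n\{u_l(z(n))+\xi_l(n)\}\big],\tag{6}$$

with $p(n)=p(\lambda(n))$. The brackets denote projection onto the box $\mathcal Z$ given by $m_s\le x_s\le M_s$ and $\underline\lambda_l\le\lambda_l\le\bar\lambda_l$, where $0<m_s<M_s$ and $0<\underline\lambda_l<\bar\lambda_l$. We impose a positive price floor because $u_l$ can be infinite at $\lambda_l=0$. As in [1, Example 1], links mark according to the true ratio $\lambda_l/y_l$. Let $E_n$ denote expectation given the past at time $n$.

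**A1.** *Step sizes:* The $\epsilon_n>0$ are deterministic, $\sum_n\epsilon_n=\infty$, and $\sum_n\epsilon_n^2<\infty$.

**A2.** *Measurements:* Given the past, the counts $K_s(n)\sim\mathrm{Bin}(N_s,e^{-q_s(n)})$ and the vector $\xi(n)$ are independent. Also, $E_n\xi(n)=0$, and $E_n\|\xi(n)\|^4$ is bounded by a constant. The case $\xi=0$ is allowed.

### C. Mean Dynamics

All our algorithms have the form

$$z(n+1)=\big[z(n)+\epsilon_n\{F(z(n))+\nu(n)\}\big],\qquad E_n\nu(n)=0,\quad E_n\|\nu(n)\|^2\le C,\tag{7}$$

with $F$ Lipschitz on a compact box $\mathcal Z$. For (5)–(6), $F_s=x_s\{U_s'(x_s)-\phi_s(q_s)\}$ and $F_l=u_l$.

Coordinate $i$ is *blocked* at $z$ if it is at its lower bound with $F_i(z)<0$, or at its upper bound with $F_i(z)>0$. It is *moving* if $F_i(z)\ne0$ and it is not blocked. The mean ODE is

$$\dot z_i=F_i(z)\,\mathbf 1\{i\text{ is moving}\}\quad\text{for almost every }t.\tag{8}$$

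This projected ODE defines a continuous semiflow $\Phi_t$ on $\mathcal Z$. A solution defined on all of $\mathbb R$ is called *complete*. Let $\mathcal E$ be the set of equilibria, that is, the points at which no coordinate is moving. Finally, put $t_n=\sum_{k<n}\epsilon_k$, and let $Z(t)=z(n)$ for $t_n\le t<t_{n+1}$.

## III. Stochastic Stability Under Persistent Bias

In this section, $H(a,\lambda)$ is any function that is $C^2$ near a compact box $\mathcal Z$, concave in $a$, and convex in $\lambda$. Let $u=(\nabla_aH,-\nabla_\lambda H)$. Suppose that each mean update depends only on the local state and the local feedback:

$$F_i(z)=f_i(z_i,u_i(z)).$$

The second argument of $f_i$ ranges over a compact interval $I_i$ whose interior contains $u_i(\mathcal Z)$. We write $\partial_1$ and $\partial_2$ for the two partial derivatives.

**B1.** Each $f_i$ is Lipschitz and strictly increasing in its second argument, and $\partial_1f_i$ exists, is continuous, and is nonpositive.

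**B2.** For every source $s$ and every $a_s$, the function $\partial_1f_s(a_s,\cdot)$ does not vanish identically on any open interval.

**B3.** For every link, $f_l(\lambda_l,v)=\psi_l(v)$, where $\psi_l(v)$ has the sign of $v$.

**Theorem 3.1:** Assume A1 and B1–B3.

a) The set $\mathcal E$ is nonempty, and the iterates (7) converge to it with probability one.

b) Any $z,z'\in\mathcal E$ satisfy $(z-z')^T(u(z)-u(z'))=0$. If every $f_s$ is strictly decreasing in its first argument, they also satisfy $a=a'$.

*Sketch of the proof:* Each moving coordinate is assigned an energy, namely the integral of its response with respect to its feedback. The total energy is nonincreasing along (8), including at its jumps. On a complete solution it tends to zero along a sequence of times going to $-\infty$. Hence every complete solution is constant. The full proof is in Appendix B.

As a first application, consider fixed capacities $c_l$ and linear constraints $y_l\le c_l$. The route price is now $q_s=\sum_{l\in\mathcal L(s)}\lambda_l$, with $\lambda_l\in[0,\bar\lambda_l]$. The utilities may be any $C^2$ functions with $U_s''<0$ on $[m_s,M_s]$.

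**Corollary 3.1:** In this model, assume A1 and A2, and let the links use (6) with $u_l=y_l-c_l$.

a) Under the update $x_s\leftarrow[x_s+\epsilon_n\{U_s'(x_s)-g_s(K_s)\}]$, with any estimators $g_s$, the rates converge with probability one to a deterministic limit.

b) Under the update $x_s\leftarrow[x_s+\epsilon_n\{K_s/N_s-e^{-U_s'(x_s)}\}]$, the rates converge with probability one to the optimum, provided that the box contains an optimal primal-dual pair.

*Proof:* Apply Theorem 3.1 with $a=x$ and $H=\sum_l\lambda_l(c_l-y_l)$, so that $u_s=-q_s$. In a), $f_s(x,v)=U_s'(x)-\phi_s(-v)$, where we set $\phi_s(q)=\phi_s(0)+q$ for $q<0$. In b), $f_s(x,v)=e^v-e^{-U_s'(x)}$. In both cases $\partial_1f_s<0$. In b), $F_s$ has the sign of $U_s'-q_s$, so the optimal pair belongs to $\mathcal E$. ∎

## IV. Application to Cross-Layer Rate Control

### A. The Estimators That Work on Every Network

We return to the model of Section II. The relevant property of an estimator is the *shape condition*

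$$q\,\phi'(q)\le\phi(q)\quad\text{for all }q>0,\tag{9}$$

which says that $\phi(q)/q$ is nonincreasing.

**Theorem 4.1:** Consider (5)–(6) under A1 and A2.

a) Suppose that every source uses an estimator satisfying (9). Then, for every network, $\kappa\ge1$, weights, box, and initial point, $z(n)$ converges to $\mathcal E$ with probability one. Moreover, $x(n)$ and $p(n)$ converge to deterministic limits.

b) Suppose that an estimator satisfies $q_0\phi'(q_0)>\kappa\phi(q_0)$ for some $q_0>0$. Then there are a one-link network, a weight, and a box such that, from every initial point, $x(n)$ fails to converge with probability one.

Consequently, an estimator gives convergence of the rates on all networks, for all weights and boxes and all $\kappa\ge1$, if and only if it satisfies (9). The same equivalence holds with $\kappa$ fixed at $1$.

*Proof:* a) By (3), $F_s=f_s(a_s,u_s)$, where

$$f_s(a,v)=w_se^{(1-\kappa)a}-e^a\phi_s(-ve^{-a}),\qquad v<0.$$

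Choose $I_s\subset(-\infty,0)$. With $x=e^a$ and $q=-v/x$, we have $\partial_2f_s=\phi_s'(q)>0$ and

$$\partial_1f_s=-(\kappa-1)w_sx^{1-\kappa}-x\{\phi_s(q)-q\phi_s'(q)\}.\tag{10}$$

Equality in (9) can hold only at isolated points. Otherwise, by analyticity, $\phi_s$ would be proportional to $q$, whereas it is positive and bounded. Thus B1 and B2 hold, and $f_s$ is strictly decreasing in $a$. Theorem 3.1 gives convergence of $z(n)$ to $\mathcal E$, and convergence of $x(n)$.

For $z,z'\in\mathcal E$, the identity in Theorem 3.1b) forces $\nabla^2Q\cdot(\lambda-\lambda')=0$ along the segment joining them. Hence $c(\lambda)=c(\lambda')$. Uniqueness of the maximizer (2) gives $p(\lambda)=p(\lambda')$, so $p(n)$ converges too.

b) Take one flow on one link without interference, so that $c=1$, and let $w=\phi(q_0)$. Then

$$F(a,\lambda)=\big(we^{(1-\kappa)a}-e^a\phi(\lambda e^{-a}),\ a\big).$$

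Choose $\underline\lambda<q_0<\bar\lambda$. Restrict $a$ to $[-\delta,\delta]$, with $\delta$ so small that the first component of $F$ is positive when $\lambda=\underline\lambda$ and negative when $\lambda=\bar\lambda$.

Suppose that $a(n)\to\hat a$. By Lemma A.1, the limits of shifts of $Z$ are complete solutions with $a\equiv\hat a$. If $\hat a>0$, such a solution has $\lambda\equiv\bar\lambda$, and then $a$ must decrease, a contradiction. The case $\hat a<0$ is symmetric. Hence $\hat a=0$, which forces $\lambda\equiv q_0$, and so $z(n)\to(0,q_0)$.

The Jacobian of $F$ at $(0,q_0)$ has trace $q_0\phi'(q_0)-\kappa\phi(q_0)>0$. By Lemma A.2, convergence to this point has probability zero. ∎

**Example 1: The harmonic estimator.** Let $g(k)=\sum_{j=k+1}^N1/j$. Such replacements of the logarithm are familiar in entropy estimation [19]. Here $h(k)=1$ for $k\ge1$, so

$$\phi(0)=0,\qquad\phi'(q)=1-(1-e^{-q})^N.$$

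Thus $\phi$ is concave, and (9) holds for every $N$.

Comparing signs in (5) shows that each equilibrium is a saddle point of $L$ on $\mathcal Z$ for the modified weights $\hat w_s=w_sq_s/\phi(q_s)$. Since $q\phi'(q)\le\phi(q)\le q$, these satisfy

$$1\le\hat w_s/w_s\le(1-\mu_s^N)^{-1},$$

where $\mu_s=1-e^{-q_s}$ is the marking probability at that equilibrium. On a fixed network and box, the distortion of the weights is therefore exponentially small in $N$.

**Example 2: The logarithmic estimator.** Let $g(k)=\log(N/\max\{k,1\})$, with mean $\phi_N$. This is the estimator of [1], made finite at $k=0$. For $k\ge2$,

$$h(k)=k\log\frac{k}{k-1}=1+\frac1{2k}+\frac1{3k^2}+\cdots$$

is strictly decreasing. Applying (4) twice gives $\phi_N''(0)=N[h(N-1)-h(N)]>0$ for $N\ge3$. Since $\phi_N(0)=0$, condition (9) fails at small $q$. This argument does not depend on the value chosen for $g(0)$.

The failure is not confined to $\kappa=1$. At $q=\log(N/6)$, the count $K$ tends in law to a Poisson variable of mean $6$. Let $\pi=1-7e^{-6}$ be the limiting probability that $K\ge2$. The Cauchy–Schwarz inequality gives $\lim_N\phi_N'(q)\ge\pi+\pi^2/12>1.06$, while $\phi_N\le\log N$. So Theorem 4.1b) applies to every $\kappa\in[1,1.06]$ for all large $N$.

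We will also need an expansion of $\phi_N$. For all $k\ge0$,

$$\Big|h(k)-1-\frac1{2(k+1)}\Big|\le\frac C{(k+1)(k+2)}.$$

The binomial law satisfies

$$E\frac1{K+1}=\frac{e^q\{1-(1-e^{-q})^{N+1}\}}{N+1},\qquad E\frac1{(K+1)(K+2)}\le\frac{e^{2q}}{(N+1)(N+2)}.$$

Substituting in (4) and integrating from $0$ yields

$$\phi_N(q)=q+\frac{\beta(q)}N+O(N^{-2}),\qquad\beta(q)=\frac{e^q-1}2,\tag{11}$$

in the $C^1$ norm on every bounded interval.

### B. Exact Optimality From One Mark per Iteration

**A3.** *Interior optimum:* $L$ has a saddle point $z^*=(a^*,\lambda^*)$ in the interior of $\mathcal Z$.

Under A3, $y^*=c(\lambda^*)$, and $(x^*,p(\lambda^*))$ solves (1).

**Proposition 4.1:** Assume A1–A3 and $\kappa\ge1$. For any windows $N_s\ge1$, replace (5) by

$$a_s\leftarrow\Big[a_s+\epsilon_nx_s\Big\{e^{U_s'(x_s)}\frac{K_s}{N_s}-1\Big\}\Big].\tag{12}$$

Then $x(n)\to x^*$ and $p(n)\to p(\lambda^*)$ with probability one.

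*Proof:* Now $f_s(a,v)=x(e^\theta-1)$, where $x=e^a$ and $\theta=(w_sx^{1-\kappa}+v)/x$. This is strictly increasing in $v$, and

$$\partial_1f_s=x(e^\theta-1-\theta e^\theta)-(\kappa-1)w_sx^{1-\kappa}e^\theta.$$

The first term is negative unless $\theta=0$, so Theorem 3.1 applies. Since $F_s$ has the sign of $U_s'-q_s$, the set $\mathcal E$ consists of the saddle points of $L$ on $\mathcal Z$.

If $(a,\lambda)\in\mathcal E$, then $(a,\lambda^*)$ is also a saddle point. As $\lambda^*$ is interior, $x$ has the same loads as $x^*$, and hence the same total utility. If $x\ne x^*$, their midpoint would be feasible with larger utility. Thus $x=x^*$. The claim for $p$ follows as in Theorem 4.1a). ∎

*Remark:* An unbiased estimate of $\log y_l$ is not needed in Theorem 4.1a) or Proposition 4.1. Given an unbiased load sample $\hat y_l$ of bounded variance, a link may use the increment $\hat y_l/c_l(\lambda)-1$. Its mean is $e^{u_l}-1$, which satisfies B3, and both proofs are unchanged.

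## V. The Logarithmic Estimator With a Long Window

By (11), the bias of the logarithmic estimator is $O(1/N)$ on any fixed network and box. If $\kappa>1$, then (10) is negative for large $N$, and Theorem 3.1 gives convergence. We now settle the proportionally fair case $\kappa=1$ under A3 and the following condition.

**A4.** *Contention graph:* The directed graph on the links, with an arc from $l$ to each $k\in\mathcal C(l)$, is strongly connected.

Call the network *resonant* if there is an $\omega>0$ such that

$$w_s=\omega^2\lambda_l^*\quad\text{whenever }l\in\mathcal L(s).\tag{13}$$

In that case, put $\tau=2\pi/\omega$, and let $\Gamma(t)$ be the periodic curve

$$a_s=a_s^*+\frac{\bar b\,w_s}{\omega}\cos\omega t,\qquad\lambda_l=\lambda_l^*(1+\bar b\sin\omega t),\tag{14}$$

where $\bar b>0$ is the largest amplitude for which the curve lies in $\mathcal Z$. This curve is a circle centered at $z^*$, and it does not depend on $N$.

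**Theorem 5.1:** Let $\kappa=1$, assume A1–A4, and let all sources in (5)–(6) use the logarithmic estimator with window $N$. The initial point is arbitrary.

a) If the network is not resonant, then for all large $N$ the iterates converge with probability one to a deterministic point $z_N$, and $\|z_N-z^*\|=O(1/N)$.

b) If the network is resonant, then for every $\eta>0$ there is an $N_0$ with the following property. For $N\ge N_0$, with probability one, there are phases $\theta_k$ such that

$$\sup_{0\le t\le\tau}\|Z(k\tau+t)-\Gamma(\theta_k+t)\|\le\eta\quad\text{for all large }k.$$

*Sketch of the proof:* The exact dynamics have an undamped mode precisely under (13). They then rotate a disc bounded by $\Gamma$ and attract everything else to it. Over each turn, the convex bias $\beta/N$ adds energy of order $1/N$, while the loss due to leaving the plane of the disc is of order $1/N^2$. The iterates therefore spiral outward until they meet the box. The full proof is in Appendix C.

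*Remarks:* 1) If every flow has a single link of its own, then $\lambda_l^*=w_s$, and the network is resonant for all weights.

2) Stationarity gives $\sum w_s=\sum\lambda_l^*$ over each connected component of the flow-link incidence graph. So (13) requires the ratio of links to flows to equal $\omega^2$ in every component. The network simulated in [1] has components with ratios $2/3$ and $2$, and is not resonant.

3) Part b) is consistent with the recurrence statement in [1, Th. 3.2]. The contraction region defined there contains every point at which some partial derivative of $L$ vanishes, and $\Gamma$ passes through such points. Part b) shows that recurrence to this region does not imply proximity to the optimum.

4) On a resonant network, even exact gradients need not give convergence. Started near $z^*$ in the plane of $\Gamma$, the noiseless iteration multiplies $\|z(n)-z^*\|^2$ by $1+\omega^2\epsilon_n^2$ at each step (Appendix C, Step I). Thus [1, Cor. 4.1(a)] needs an extra hypothesis at $\kappa=1$, where $U_s(e^{a_s})$ is linear. On these same networks, the biased rule (12) reaches the exact optimum.

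**Example 3: Two users on a collision channel.** Let $w_1=w_2=1$, $x_s\in[0.01,1]$, and $\lambda_l\in[0.01,10]$. Then $x_s^*=1/4$, $\lambda_l^*=1$, $\omega=1$, and $\bar b=0.99$.

With the logarithmic estimator and any sufficiently long window, each rate eventually swings between about $0.093$ and $0.673$. Its average over a cycle is about $0.315$, which exceeds the capacity $1/4$ by about 26%.

With the harmonic estimator and any $N\ge31$, we have $\phi(0.04)<4<\phi(40)$. Hence there is an equilibrium with $x_1=x_2=1/4$, and by Theorem 4.1 both rates converge to exactly $1/4$.

## VI. Conclusion and Future Work

For the projected cross-layer algorithm with unbiased link gradients, a monotone fixed-window estimator gives convergence on all networks and for all $\kappa\ge1$ exactly when $\phi(q)/q$ is nonincreasing. A small bias of the wrong shape can produce an oscillation whose amplitude is limited only by the projection.

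Several cases remain open. For one fixed $\kappa>1$, we have shown that $\sup_q q\phi'/\phi\le1$ is sufficient and that $\sup_q q\phi'/\phi\le\kappa$ is necessary, but we have not closed this gap. We have also not treated feedback delay, marking based on estimated loads, or the biased link estimate $\log\hat y_l$.

## Appendix

### A. Two Tools From Stochastic Approximation

The first lemma is the ODE method for projected recursions [20, Ch. 5, Th. 2.1].

**Lemma A.1:** For (7) under A1, the following holds with probability one. Every sequence $T_k\to\infty$ has a subsequence along which $Z(T_k+\cdot)$ converges, locally uniformly on $\mathbb R$, to a complete solution of (8).

In particular, $Z(t)$ approaches the union of the complete solutions. By continuity of the semiflow, we also have, for every $T$,

$$\sup_{0\le t'\le T}\|Z(t+t')-\Phi_{t'}(Z(t))\|\to0\quad\text{as }t\to\infty.\tag{15}$$

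**Lemma A.2:** Consider (5)–(6) under A1 and A2. Let $\hat z$ be an interior zero of $F$ at which $DF$ has an eigenvalue with positive real part. Then $P(z(n)\to\hat z)=0$.

*Proof:* We use the following case of [18, Th. 2.2.4]. Let

$$z(n+1)-z(n)=\epsilon_n\{F(z(n))+\nu(n)+r(n)\},$$

where A1 holds, $F$ is $C^2$ near the unstable zero $\hat z$, $r$ is adapted, and $\nu$ is a martingale difference sequence with uniformly bounded conditional fourth moments. Let $\nu^+$ be the spectral projection of $\nu$ onto the unstable subspace of $DF(\hat z)$. Then the event

$$\Big\{z(n)\to\hat z,\quad\sum_n\|r(n)\|^2<\infty,\quad\liminf_nE_n\|\nu^+(n)\|^2>0\Big\}$$

has probability zero. (The tail condition in part (ii) of that theorem follows from the fourth-moment bound by the Cauchy–Schwarz inequality.)

Here $r(n)$ is the projection term, which eventually vanishes if $z(n)\to\hat z$. It remains to check the noise. Let $\ell$ be a complex left eigenvector for an eigenvalue with positive real part. The price block of $DF$ is $-\nabla^2Q$, which has no such eigenvalue. Hence $\ell_s\ne0$ for some source $s$. By A2,

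$$E_n|\ell^T\nu(n)|^2\ge|\ell_s|^2x_s^2\,\mathrm{Var}_n\,g_s(K_s(n)),$$

which is bounded below by a positive constant on $\mathcal Z$. Since $\ell^T\nu=\ell^T\nu^+$, the lemma follows. ∎

### B. Proof of Theorem 3.1

By Lemma A.1, part a) follows once we show that every complete solution of (8) is constant.

*Step I: Storage functions.* Define

$$S_i(z_i,v)=\max_{r\in I_i}\int_r^vf_i(z_i,v')\,dv'.$$

By B1, the maximizer $r_i(z_i)$ is unique, continuous in $z_i$, and independent of $v$. For $v$ in the interior of $I_i$, the value $f_i(z_i,v)$ has the sign of $v-r_i(z_i)$. Thus $S_i\ge0$, with equality exactly when $f_i=0$. By the envelope theorem, $S_i$ is $C^1$, with

$$\partial_2S_i=f_i,\qquad\partial_1S_i=\int_{r_i(z_i)}^v\partial_1f_i(z_i,v')\,dv'.$$

The continuous function $\sigma_i=-f_i\,\partial_1S_i$ is therefore nonnegative. By B2, $\sigma_s>0$ wherever $f_s\ne0$. From now on, these functions are evaluated at $(z_i,u_i(z))$. By compactness, for every $\delta>0$ there is a $C_\delta$ such that

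$$|F_s|\le\delta+C_\delta\sigma_s\quad\text{on }\mathcal Z.\tag{16}$$

*Step II: Energy inequality.* Along a solution, let $\chi_i(t)$ indicate that $i$ is moving, and put $V=\sum_i\chi_iS_i$. Fix $t'<t''$.

On a maximal subinterval of $[t',t'']$ where $F_i\ne0$, coordinate $i$ is monotone, and once blocked it stays blocked. Hence $\{\chi_i=1\}$ is a countable union of disjoint intervals. Each of them either contains $t'$ or has a zero of $F_i$ as its left endpoint, and $S_i=0$ at such a zero. On these intervals, the Lipschitz function $t\mapsto S_i$ satisfies $\dot S_i=\dot z_i\dot u_i-\sigma_i$ almost everywhere. Outside them, $\dot z_i=0$ almost everywhere. Summing the increments of $S_i$ over the intervals, and using $S_i\ge0$, gives

$$(\chi_iS_i)(t'')-(\chi_iS_i)(t')\le\int_{t'}^{t''}(\dot z_i\dot u_i-\chi_i\sigma_i)\,dt.$$

Moreover, $\dot z^T\dot u=\dot a^TH_{aa}\dot a-\dot\lambda^TH_{\lambda\lambda}\dot\lambda\le0$. Therefore

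$$V(t'')+\int_{t'}^{t''}\sum_i\chi_i\sigma_i\,dt\le V(t').\tag{17}$$

*Step III: A constant backward limit.* Let $z(\cdot)$ be complete. Let $\Omega$ be the set of locally uniform limits of $z(T_k+\cdot)$ with $T_k\to-\infty$. This set is nonempty by the Arzelà–Ascoli theorem. It is closed and shift invariant, and it consists of complete solutions.

Since $V$ is bounded, (17) shows that $\chi_s\sigma_s$ is integrable over $\mathbb R$. By (16), $a$ is constant along every member of $\Omega$. Along any such member,

$$\frac{dH}{dt}=-\sum_l\chi_l\,u_l\psi_l(u_l).$$

Since $H$ is bounded, each nonnegative term $\chi_lu_l\psi_l(u_l)$ is integrable. By B3, $|\psi_l(u_l)|\le\delta+C_\delta u_l\psi_l(u_l)$ for a suitable $C_\delta$. Hence the limits of this member under shifts tending to infinity are constant. So $\Omega$ contains a constant solution $\hat z$.

*Step IV: The energy vanishes.* Choose $T_k\to-\infty$ with $z(T_k+\cdot)\to\hat z$ uniformly on $[0,1]$. If $F_i(\hat z)=0$, then $S_i(T_k+1)\to0$.

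If $F_i(\hat z)\ne0$, then for large $k$ the function $F_i$ has a fixed sign on $[T_k,T_k+1]$, and its modulus is at least some $\delta>0$. If $i$ were moving at time $T_k+1$, it would have been moving throughout this interval, and would have traveled a distance of at least $\delta$. This contradicts the uniform convergence. So $\chi_i(T_k+1)=0$ for large $k$.

Thus $V(T_k+1)\to0$, and (17) gives $V\equiv0$. No coordinate is ever moving, which proves a).

*Step V: Proof of b).* Let $z,z'\in\mathcal E$, with feedback vectors $u,u'$. If $z_i>z_i'$, then $F_i(z)\ge0\ge F_i(z')$, and so

$$f_i(z_i',u_i)\ge f_i(z_i,u_i)\ge0\ge f_i(z_i',u_i').$$

Hence $u_i\ge u_i'$, and the inequality is strict if $f_i$ is strictly decreasing in its first argument. Every term of $\sum_i(z_i-z_i')(u_i-u_i')$ is therefore nonnegative. The sum is nonpositive because $H$ is concave-convex. So every term vanishes, which proves b). ∎

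### C. Proof of Theorem 5.1

Translate the coordinates so that $z^*=0$. The symbols $x,y,q,\lambda$ keep their original meanings. Let $F^0=(w,0)+u$ be the exact field, and let $F^N$ be the mean field with window $N$. Write $\Phi^0,\Phi^N$ for their semiflows, and put $J(z)=DF^0(z)$ and $J=J(0)$. Constants denoted by $C$ do not depend on $N$. By (11),

$$F^N=F^0+G/N+O(N^{-2})\ \text{ in }C^1(\mathcal Z),\qquad G_s=-x_s\beta(q_s),\quad G_l=0.\tag{18}$$

Both $-F^0$ and the normal cone of $\mathcal Z$ are monotone. Hence $\Phi^0$ is nonexpansive, and

$$\|\Phi_t^N(z)-\Phi_t^0(z')\|\le\|z-z'\|+Ct/N.\tag{19}$$

*Step I: The exact dynamics.* For a vector $e=(e_a,e_\lambda)$,

$$-e^TJ(z)e=\sum_l\lambda_l\mathrm{Var}_l(e_a)+e_\lambda^T\nabla^2Q(\lambda)e_\lambda,\tag{20}$$

where $\mathrm{Var}_l$ is the variance under the probabilities $x_s/y_l$ on $\mathcal S(l)$. Write $e(A)$ and $\lambda(A)$ for sums over a set $A$ of links. From (2),

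$$e_\lambda^T\nabla^2Q\,e_\lambda=\sum_i\bigg[\sum_{l\in\mathcal O(i)}\frac{e_l^2}{\lambda_l}+\frac{e(\mathcal I(i))^2}{\lambda(\mathcal I(i))}-\frac{e(\mathcal O(i)\cup\mathcal I(i))^2}{\lambda(\mathcal O(i)\cup\mathcal I(i))}\bigg],$$

with the middle term omitted when $\mathcal I(i)$ is empty. By the Cauchy–Schwarz inequality, each bracket is nonnegative. If all of them vanish, then each $e_l/\lambda_l$ is a positively weighted average of the ratios $e_k/\lambda_k$ over $k\in\mathcal C(l)$. By A4 and the maximum principle, $e_\lambda$ is then a multiple of $\lambda$.

Define the subspace

$$\mathcal K=\{e:\ e_s=e_{s'}\text{ whenever }s,s'\text{ share a link, and }e_\lambda=b\lambda^*\text{ for some }b\in\mathbb R\}.$$

We have shown that, for $z\in\mathcal K\cap\mathcal Z$, the null space of the form (20) is exactly $\mathcal K$.

On $\mathcal K$, the ratios $x_s/y_l$ and the capacities keep their optimal values. Since $x_s^*q_s^*=w_s$ and $y^*=c(\lambda^*)$, it follows that

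$$F_s^0(e)=-bw_s,\qquad F_l^0(e)=e_s\ \ (s\in\mathcal S(l)),\qquad\text{for }e\in\mathcal K\text{ with }b>-1.$$

This is linear in $e$. Consequently,

$$F^0(z)=Jz\quad\text{and}\quad J(z)e=Je\qquad\text{for }z\in\mathcal K\cap\mathcal Z,\ e\in\mathcal K.\tag{21}$$

If the network is not resonant, put $\mathcal M=\mathcal D=\{0\}$. If it is resonant, put

$$\mathcal M=\{(\alpha w,b\lambda^*):\alpha,b\in\mathbb R\}\subset\mathcal K.$$

On this plane, $\dot e=Je$ reads $\dot\alpha=-b$ and $\dot b=\omega^2\alpha$. By (20), this is a Euclidean rotation, with period $\tau$. Let $\mathcal D$ be the largest closed disc in $\mathcal M\cap\mathcal Z$ centered at $0$. Its boundary is $\Gamma$.

We claim that

$$\text{a solution of }\dot e=Je\text{ that stays in }\mathcal K\text{ during an open time interval lies in }\mathcal M.\tag{22}$$

Indeed, such a solution has $\dot e_s=-bw_s$ and $\lambda_l^*\dot b=e_s$ for $l\in\mathcal L(s)$. So $\lambda_l^*\ddot b=-w_sb$. If $b\equiv0$, then $e\equiv0$. Otherwise $w_s/\lambda_l^*$ is the same for all incident pairs. Then (13) holds and $e_s=w_s\dot b/\omega^2$, which proves (22).

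By (20), the norm is nonincreasing along $\dot e=Je$. A constant or periodic solution therefore stays in $\mathcal K$, and hence in $\mathcal M$. It follows that $J$ is Hurwitz in the nonresonant case and is invertible in both cases.

Next, along $\Phi^0$,

$$\frac12\frac{d}{dt}\|z\|^2=\int_0^1z^TJ(\theta z)z\,d\theta-\sum_{i\text{ blocked}}z_iF_i^0(z).$$

The integral is nonpositive and vanishes only if $z\in\mathcal K$. Each term of the sum is positive, because $0$ is interior. Thus $\|z(t)\|$ converges, and every limit of forward shifts is a complete solution of constant norm. Such a solution stays in $\mathcal K$ and is almost never blocked. By (21) and (22), it lies in $\mathcal D$.

Since $\mathcal D$ is invariant and $\Phi^0$ is nonexpansive, $\mathrm{dist}(\Phi_t^0(z),\mathcal D)$ decreases to zero. By Dini's theorem, it does so uniformly on $\mathcal Z$. Every point of a complete solution for $F^N$ lies in $\Phi_t^N(\mathcal Z)$ for every $t\ge0$. So (19) yields numbers $\delta_N\to0$ such that

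$$\text{all complete solutions for }F^N\text{ stay within distance }\delta_N\text{ of }\mathcal D.\tag{23}$$

*Step II: The biased equilibrium, and part a).* For large $N$, the map $z\mapsto z-J^{-1}F^N(z)$ is a contraction of a small fixed ball about $0$. Its fixed point $z_N$ is a zero of $F^N$, and (18) gives

$$z_N=v/N+O(N^{-2}),\qquad v=-J^{-1}G(0).$$

In the nonresonant case, choose $\Sigma\succ0$ with $\Sigma J+J^T\Sigma=-I$. For large $N$, we have $\Sigma\,DF^N+(DF^N)^T\Sigma\preceq-I/2$ on a fixed interior ball about $0$. By (23), this ball contains all complete solutions. Along each of them, $(z-z_N)^T\Sigma(z-z_N)$ is bounded on $\mathbb R$ and decays at a fixed exponential rate, so it is zero. Lemma A.1 now proves a).

Assume resonance from now on. Put $\tilde G(\zeta)=G(\zeta)+J(\zeta)v$, so that $\tilde G(0)=0$. Expanding $DF^N(z_N+\zeta)$ by (18) and integrating from $\zeta=0$ gives

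$$F^N(z_N+\zeta)=F^0(\zeta)+\tilde G(\zeta)/N+O(\|\zeta\|/N^2),\tag{24}$$

uniformly on compact subsets of the interior of $\mathcal Z$.

*Step III: The bias adds energy.* Let $\bar\zeta(t)=(\alpha(t)w,b(t)\lambda^*)$ be an orbit of $\Phi^0$ in $\mathcal D$. The symmetric part of $J(\bar\zeta)$ annihilates $\bar\zeta$. So (21) gives $\bar\zeta^TJ(\bar\zeta)v=-\dot{\bar\zeta}^Tv$, which integrates to zero over a period.

On $\mathcal D$, we have $x_s=x_s^*e^{\alpha w_s}$ and $q_s=(1+b)w_s/x_s$. Therefore

$$\frac{\partial G_s}{\partial\alpha}=w_sx_s\{q_s\beta'(q_s)-\beta(q_s)\}.$$

This has a positive minimum on $\mathcal D$, because $\beta$ is strictly convex and $\beta(0)=0$. The orbit runs counterclockwise in the $(\alpha,b)$ plane, and $\alpha\,dt=db/\omega^2$. By Green's theorem,

$$\int_0^\tau\bar\zeta^T\tilde G(\bar\zeta)\,dt=\sum_s\frac{w_s}{\omega^2}\oint G_s\,db=\sum_s\frac{w_s}{\omega^2}\iint\frac{\partial G_s}{\partial\alpha}\,d\alpha\,db\ \ge\ c_0\|\bar\zeta(0)\|^2,\tag{25}$$

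for a constant $c_0>0$.

*Step IV: Contraction toward the plane.* Let $R$ be the radius of $\mathcal D$. Fix $\eta\in(0,R)$, and put $r=R-\eta/2$ and $r_1=R-\eta$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$, and let $d(\zeta)=\|\zeta-\Pi\zeta\|$.

Take an orbit $\bar\zeta$ in $\mathcal D$ of radius at most $r$. It lies in the interior of $\mathcal Z$. Let $\dot e=J(\bar\zeta(t))e$, where $e(0)$ is a unit vector orthogonal to $\mathcal M$. If $\|e(\tau)\|=1$, then $e(t)\in\mathcal K$ on $[0,\tau]$ by (20). Then (21) and (22) give $e(0)\in\mathcal M$, a contradiction. So $\|e(\tau)\|<1$, and by compactness this holds uniformly.

By Taylor's theorem, there are $\gamma\in(0,1)$ and $\delta_0>0$ such that

$$d(\Phi_\tau^0(\zeta))\le\gamma\,d(\zeta)\quad\text{on }\ \mathcal T=\{\zeta:\|\Pi\zeta\|\le r,\ d(\zeta)\le\delta_0\}.\tag{26}$$

Choose $\delta_0$ so small that the closed $2\delta_0$-neighborhood of the disc of radius $r$ lies in the interior of $\mathcal Z$.

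*Step V: A quadratic form that increases.* Define the period map $\Psi_N(\zeta)=\Phi_\tau^N(z_N+\zeta)-z_N$. Fix $\zeta\in\mathcal T$, and write

$$\rho=\|\zeta\|,\quad d=d(\zeta),\quad\zeta(t)=\Phi_t^N(z_N+\zeta)-z_N,\quad\bar\zeta(t)=\Phi_t^0(\Pi\zeta).$$

By (19), the solution does not meet the boundary of $\mathcal Z$ during $[0,\tau]$ when $N$ is large. On this interval, (24), Gronwall's inequality, and nonexpansiveness give

$$\|\zeta(t)\|\le C\rho,\qquad\|\zeta(t)-\Phi_t^0(\zeta)\|\le C\rho/N,\qquad\|\zeta(t)-\bar\zeta(t)\|\le d+C\rho/N.$$

With (26), this implies

$$d(\Psi_N(\zeta))^2\le(\gamma d+C\rho/N)^2\le\gamma d^2+C\rho^2/N^2.\tag{27}$$

The smooth function $z^TF^0(z)$ attains its maximum value $0$ at the interior point $\bar\zeta(t)$. Its value at $\zeta(t)$ is therefore at least $-C(d+\rho/N)^2$. The gradient of $z^T\tilde G(z)$ is $O(\|z\|)$, so its values at $\zeta(t)$ and $\bar\zeta(t)$ differ by at most $C\rho(d+\rho/N)$. Integrating $\frac{d}{dt}\|\zeta(t)\|^2$ and using (24) and (25), we obtain

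$$\|\Psi_N(\zeta)\|^2-\rho^2\ \ge\ \frac{2c_0}N(\rho^2-d^2)-C\Big(d+\frac\rho N\Big)^2\ \ge\ \frac{2c_0}N\rho^2-C_1d^2-\frac{C\rho^2}{N^2},\tag{28}$$

with $C_1$ independent of $N$. Define the quadratic form

$$W(\zeta)=\|\zeta\|^2-\frac{C_1}{1-\gamma}\,d(\zeta)^2.$$

By (27) and (28), for all large $N$,

$$W(\Psi_N(\zeta))\ge W(\zeta)+\frac{c_0}N\|\zeta\|^2\qquad\text{for }\zeta\in\mathcal T.\tag{29}$$

Let $A=D\Psi_N(0)=\exp(\tau DF^N(z_N))$. Linearizing (29) at $0$, and using $W(e)\le\|e\|^2$, gives $W(Ae)\ge(1+c_0/N)W(e)$ for every $e$. For nonzero $e\in\mathcal M$, it follows that $\|A^ke\|$ grows exponentially. So $DF^N(z_N)$ has an eigenvalue with positive real part, and Lemma A.2 gives

$$P(z(n)\to z_N)=0.\tag{30}$$

*Step VI: The stochastic iterates.* Fix a large $N$, and put $\zeta_k=Z(k\tau)-z_N$ and $W_k=W(\zeta_k)$. With probability one, (15) gives $\zeta_{k+1}=\Psi_N(\zeta_k)+o(1)$. Also, (23) and Lemma A.1 give $\mathrm{dist}(\zeta_k,\mathcal D)\le\delta_N+C/N\le\delta_0$ for all large $k$.

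If such a $\zeta_k$ lies outside $\mathcal T$, then its nearest point $\zeta'\in\mathcal D$ has $W(\zeta')=\|\zeta'\|^2>r^2$. Since $\Phi_\tau^0$ fixes $\zeta'$, (19) gives $\|\Psi_N(\zeta_k)-\zeta'\|\le\delta_N+C/N$. Hence $W(\Psi_N(\zeta_k))\ge r_1^2$, provided that $N$ was chosen large enough. Combining this with (29) yields

$$W_{k+1}\ge\min\Big\{W_k+\frac{c_0}N\|\zeta_k\|^2,\ r_1^2\Big\}-o(1).\tag{31}$$

Since $|W_k|\le C\|\zeta_k\|^2$, there is a $c\in(0,1)$, depending on $N$, such that

$$W_{k+1}\ge\varphi(W_k)-o(1),\qquad\varphi(t)=\min\{t+c|t|,\ r_1^2\}.$$

The function $\varphi$ is continuous and nondecreasing. Hence the finite number $\underline W=\liminf_kW_k$ satisfies $\underline W\ge\varphi(\underline W)$. So either $\underline W=0$ or $\underline W\ge r_1^2$.

Suppose that $\underline W=0$. For $0<t<r_1^2$ we have $\varphi(t)>t$. Thus, if $W_k\ge t$ for some sufficiently large $k$, the same holds at all later times, which is impossible. Therefore $W_k\to0$, and (31) gives $\zeta_k\to0$. By (15), $z(n)\to z_N$, and by (30) this has probability zero.

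Hence $\liminf_k\|\zeta_k\|\ge R-\eta$ with probability one. Since $\zeta_k$ is eventually within $\delta_N+C/N$ of $\mathcal D$, the point $Z(k\tau)$ is eventually within $2\eta$ of some $\Gamma(\theta_k)$, provided that $N$ is large. By (15) and (19), for large $N$ and all large $k$,

$$\sup_{0\le t\le\tau}\|Z(k\tau+t)-\Gamma(\theta_k+t)\|\le3\eta.$$

As $\eta$ was arbitrary, this proves b). ∎
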